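\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}
\RestyleAlgo{ruled}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\V}{\mathcal V}
\newcommand{\Cs}{\mathcal C}
\newcommand{\Us}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\opt}{\mathrm{opt}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\begin{document}
\title{When Opinions Outweigh Actions: A Sharp Cube-Root Law for the Worst-Case Committed Minority on Connected Graphs}
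\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large a committed minority must be to reverse a consensus of coevolving actions and opinions on the least favorable network. Let $\lambda$ and $\beta$ be the weights that all individuals give to actions and opinions. For fixed $\beta>1/3$ and $\lambda\to0$, we prove that the worst-case critical fraction over large connected unweighted graphs is asymptotic to $\frac13\big(4\lambda(1+\beta)/(3\beta-1)\big)^{1/3}$. Over large strongly connected unweighted digraphs, it is asymptotic to $\ln\ln(1/\lambda)/\ln(1/\lambda)$. Both values are attained by controlling opinions alone, and controlling actions as well does not lower them. For undirected graphs, we also determine the worst case up to absolute constants for all parameters: it has order $\lambda^{1/4}$ at $\beta=1/3$, and it does not vanish for $\beta<1/3$. The main tool is a deterministic polynomial-time algorithm for strongly connected weighted networks of heterogeneous individuals whose opinions outweigh actions. It returns a successful control set whose size is bounded by a constant times the trace of a Friedkin--Johnsen influence matrix.
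\end{abstract}

\section{Introduction}\label{sec:intro}

Experiments show that a committed minority can overturn a social convention once it exceeds a critical mass~\cite{centola}. How this mass depends on individual behavior and on the network is a basic question for the control of social systems. The coevolutionary model of~\cite{zino2020,hassan} is a natural setting for it, because it separates what people do from what they think. Each individual has a binary action and a continuous opinion, and revises both in response to peers.

Raineri, Ye, and Zino~\cite{source}, extending~\cite{cdc}, added a committed minority to this model. They proved that the controlled dynamics converges monotonically, showed that finding a smallest successful minority is NP-complete, and proposed a Markov chain to search for one, in the spirit of~\cite{como}. A variant with broadcast information is treated in~\cite{broadcast}. These works compute the critical mass for complete graphs and stars. On other networks, they estimate it numerically.

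The formula for the complete graph has a feature that majority games lack. In a majority game, half of the population is needed on the complete graph, and about half suffices on every connected graph~\cite{khoshkhah}. In the coevolutionary model, if the weight of opinions satisfies $\beta>1/3$, the critical fraction on the complete graph vanishes linearly with the weight of actions $\lambda$. This could be an effect of perfect mixing, since tightly knit groups are known to block contagion~\cite{morris}. A policymaker therefore needs to know what size of minority is enough on \emph{every} network. A defender needs to know which networks resist best, and by how much.

In this paper, we answer both questions for unweighted networks and small $\lambda$. Our contribution has four parts. First, for strongly connected weighted networks of heterogeneous individuals whose opinions outweigh actions, we construct in polynomial time a successful control set with an explicit bound on its cost (Theorem~\ref{th:trace}). Second, for homogeneous individuals with fixed $\beta>1/3$ and $\lambda\to0$, we prove that the worst-case critical fraction over large connected graphs is
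$$
(1+o(1))\,\frac13\left(\frac{4(1+\beta)}{3\beta-1}\,\lambda\right)^{1/3},
$$
and we find the corresponding sharp law for digraphs (Theorems~\ref{th:undirected} and~\ref{th:directed}). A vanishing minority is thus always enough, but the complete graph underestimates its worst-case size by an unbounded factor. Third, for connected graphs, we determine the worst case up to absolute constants for all $(\lambda,\beta)$, which reveals a phase transition at $\beta=1/3$ (Theorem~\ref{th:phase}). Fourth, for fixed $\beta\in(1/3,1)$ and small $\lambda$, we show that our control set is within a constant factor of the optimum on two families of symmetric networks (Corollary~\ref{cor:approx}).

Our methods come from the study of random walks. Avena and Gaudilli\`ere~\cite{avena} showed that the roots of a random spanning forest are hit quickly, on average over the forest, from any fixed starting node. We need a single set that is hit quickly from all nodes at once, and we obtain one with almost no increase in size. For undirected networks, related spectral guarantees can be obtained by restricted invertibility~\cite{ss}. The exponent $1/3$ appears in the eigenvalue bounds of Lyons and Oveis Gharan~\cite{log}. The constant is related to the extremal graphs for the hitting time of one node~\cite{bw} and for the relaxation time~\cite{aksoy}. To reach it, we prove an asymptotically sharp bound on the smallest eigenvalue of a Laplacian grounded at many nodes, a quantity also studied in leader selection~\cite{pirani,wang}.

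Section~\ref{sec:model} presents the model and the two problems that we address. Section~\ref{sec:properties} characterizes when control fails. Section~\ref{sec:trace} constructs control sets, and Section~\ref{sec:worst} derives the worst-case laws. Section~\ref{sec:case} studies symmetric networks, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Model and Problem Statement}\label{sec:model}

\textit{Notation}. Vectors and matrices are in bold, and inequalities between them are entrywise. The indicator vector of a set $\F$ is $\vect 1_{\F}$. We write $\mat M_{\F}^{-1}$ for the inverse of the principal submatrix of $\mat M$ on $\F$, padded with zeros. For a vector $\vect c$, we let $c(\F)=\sum_{i\in\F}c_i$, and for a scalar $b$ we let $b_\pm=\max\{\pm b,0\}$. The constants in $O(\cdot)$ and $\asymp$ are absolute, and $f\sim g$ means $f/g\to1$.

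\subsection{Coevolutionary Model}

Each individual $i\in\V=\{1,\dots,n\}$, with $n\ge2$, has an action $x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$. Actions are observed on an influence layer with weight matrix $\mat A$. Opinions are shared on a communication layer with weight matrix $\mat W$. Let
\begin{equation}\label{eq:delta}
\delta_i(\vect x,\vect y)=2\beta_i(1-\lambda_i)(\mat W\vect y)_i+(1-\beta_i)(\mat A\vect x)_i .
\end{equation}
We use the update rule of~\cite[Proposition~2]{source}. An individual $i$ who revises at time $t$ sets $x_i(t+1)$ to the sign of $\delta_i(\vect x(t),\vect y(t))$, keeping the current action in case of a tie, and sets
$$
y_i(t+1)=(1-\lambda_i)(\mat W\vect y(t))_i+\lambda_ix_i(t+1).
$$
The others keep their state. The following holds throughout.

\begin{assumption}\label{a:standing}
The matrices $\mat A$ and $\mat W$ are stochastic, $\mat W$ is irreducible, $\lambda_i\in(0,1)$, and $\beta_i\in(0,1]$. For some $T<\infty$, everyone revises at least once in any $T$ consecutive steps.
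\end{assumption}

The population is \emph{homogeneous} if $\lambda_i=\lambda$ and $\beta_i=\beta$ for all $i$, and in that case we drop the index. We define
$$
\rho_i=\frac{1-\beta_i}{2\beta_i(1-\lambda_i)},
$$
and we say that \emph{opinions outweigh actions} if $\rho_i<1$ for all $i$. We then set
\begin{equation}\label{eq:theta}
\chi_i=\frac{1+\rho_i}{1-\rho_i},\qquad \theta_i=\frac{\lambda_i\chi_i}{1+\lambda_i\chi_i}.
\end{equation}

\subsection{Controlled dynamics and problem statement}

Fix a control set $\Cs\subseteq\V$. Under \emph{opinion control}, $y_i$ is held at $+1$ for $i\in\Cs$. Under \emph{joint control}, both $x_i$ and $y_i$ are. All other variables start at $-1$. The control \emph{succeeds} if $\vect x(t)=\vect 1$ for all large $t$, and \emph{fails} otherwise. We denote by $\opt$ and $\opt^Y$ the smallest sizes of a successful set under joint and opinion control. The former is the value of the minimal control set problem of~\cite{source} when every variable may be controlled.

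\begin{remark}\label{rem:complete}
In a homogeneous population, opinion control can succeed only if $\rho<1$, since the first individual to switch observes only the action $-1$. In that case, the condition of~\cite[Proposition~5(i)]{source} for the complete graph rearranges to $|\Cs|/(n-1)>\theta$. So $\theta$ is the well-mixed critical fraction. For fixed $\beta>1/3$ and $\lambda\to0$,
\begin{equation}\label{eq:thetalimit}
\theta\sim\lambda\chi\sim\frac{1+\beta}{3\beta-1}\,\lambda .
\end{equation}
\end{remark}

\begin{problem}[Guaranteed control set]\label{p:set}
Given a network and costs $c_i>0$, compute in polynomial time a successful set $\Cs$ with an explicit bound on $c(\Cs)$.
\end{problem}

Graphs and digraphs have no loops or multiple edges. Their \emph{uniform weights} are $w_{ij}=1/d_i$ for each of the $d_i$ neighbors (out-neighbors) $j$ of $i$.

\begin{problem}[Worst-case critical mass]\label{p:worst}
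For a homogeneous population, determine
$$
\Gamma(\lambda,\beta)=\limsup_{n\to\infty}\ \max_{\mathcal G}\ \frac{\opt}{n},
$$
where $\mathcal G$ ranges over connected undirected graphs on $n$ nodes, and $\mat A=\mat W$ are the uniform weights of $\mathcal G$.
\end{problem}

We define $\Gamma^Y$ in the same way using $\opt^Y$. We write $\Gamma_{\rm dir}$ and $\Gamma^Y_{\rm dir}$ when $\mathcal G$ ranges over strongly connected digraphs.

\section{Main properties of the controlled dynamics}\label{sec:properties}

Failure has a static certificate, which plays the role of the cohesive sets of~\cite{morris}. A \emph{barrier} for $\Cs$ is a nonempty set $\Us\subseteq\V$ together with a vector $\vect v\in[0,1]^n$ that vanishes on $\Cs$ and satisfies
\begin{align}
v_i&\le(1-\lambda_i)(\mat W\vect v)_i+\lambda_i(\vect 1_{\Us})_i, && i\notin\Cs,\label{eq:b1}\\
(\mat W\vect v)_i&\ge\frac{1-\rho_i}{2}+\rho_i\sum_{j\notin\Us}a_{ij}, && i\in\Us.\label{eq:b2}
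\end{align}
Under joint control, we also require $\Us\cap\Cs=\emptyset$. Note that \eqref{eq:b2} is equivalent to $\delta_i(\vect 1-2\vect 1_{\Us},\vect 1-2\vect v)\le0$.

\begin{lemma}\label{lem:barrier}
The control fails if and only if a barrier exists.
\end{lemma}
\begin{proof}
Let $\vect\xi=(\vect x,\vect y)$, and let $\Upsilon$ be the map that revises all uncontrolled variables at once. This map preserves order. Given a barrier, the state $\bar{\vect\xi}=(\vect 1-2\vect 1_{\Us},\vect 1-2\vect v)$ satisfies $\vect\xi(0)\le\bar{\vect\xi}$ and $\Upsilon(\bar{\vect\xi})\le\bar{\vect\xi}$. By induction, $\vect\xi(t)\le\bar{\vect\xi}$ for all $t$, so nobody in $\Us$ switches.

For the converse, we recall why the trajectory is monotone~\cite[Theorem~1]{source}. We have $\vect\xi(0)\le\Upsilon(\vect\xi(0))$, and $\vect\xi(t)\le\Upsilon(\vect\xi(t))$ implies
$$\vect\xi(t)\le\vect\xi(t+1)\le\Upsilon(\vect\xi(t))\le\Upsilon(\vect\xi(t+1)).$$
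So there is a limit $(\vect x^*,\vect y^*)$. If the control fails, take $\Us=\{i:x_i^*=-1\}$ and $\vect v=(\vect 1-\vect y^*)/2$. Passing to the limit along the revision times of $i$ gives \eqref{eq:b1} and \eqref{eq:b2}.
\end{proof}

A barrier for joint control is also one for opinion control, so $\opt\le\opt^Y$. From now on, we let $\mat L=\mat I-\mat W$. The next lemma gives a linear condition for success that does not involve $\mat A$.

\begin{lemma}\label{lem:linear}
Suppose that opinions outweigh actions. If opinion control of $\Cs$ fails, there is a nonzero $\vect v\ge\vect 0$ that vanishes on $\Cs$ and satisfies $(\mat L\vect v)_i\le\theta_iv_i$ for all $i\notin\Cs$. In particular, opinion control succeeds if $\Cs\ne\emptyset$ and $\mat L_{\V\setminus\Cs}^{-1}\vect\theta<\vect 1$.
\end{lemma}
\begin{proof}
Take a barrier. Since $(1-\rho_i)/2=1/(1+\chi_i)$, \eqref{eq:b2} gives $(\vect 1_{\Us})_i\le(1+\chi_i)(\mat W\vect v)_i$ for all $i$. Hence $\vect v\neq\vect 0$. Substituting in \eqref{eq:b1}, we get $v_i\le(1+\lambda_i\chi_i)(\mat W\vect v)_i$, which is the first claim. For $\Cs\neq\emptyset$, the matrix $\mat L_{\V\setminus\Cs}^{-1}$ is nonnegative, so $\vect v\le\|\vect v\|_\infty\mat L_{\V\setminus\Cs}^{-1}\vect\theta$. The second claim follows.
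\end{proof}

We will use some standard properties of the random walk with transition matrix $\mat W$. For $\F\ne\V$, the entry $(\mat L_{\F}^{-1}\vect z)_i$ is the expected sum of $\vect z$ along the walk from $i$, before it leaves $\F$. Next, let $\vect z\ge\vect 0$ and $\mat G=(\mat L+\diag(\vect z))_{\F}^{-1}$, which exists unless $\F=\V$ and $\vect z=\vect 0$. Then:
\begin{itemize}
\item[(G1)] $\mat G$ is nonnegative, nondecreasing in $\F$, and nonincreasing in $\vect z$;
\item[(G2)] $\mat G\vect z\le\vect 1$ and $g_{ij}\le g_{jj}$;
\item[(G3)] removing $j$ from $\F$ replaces $g_{il}$ by $g_{il}-g_{ij}g_{jl}/g_{jj}$.
\end{itemize}
If $\vect z=z\vect 1$, removing $j$ therefore lowers $z\tr\mat G$ by
\begin{equation}\label{eq:drop}
z\sum\nolimits_i g_{ij}g_{ji}/g_{jj}\le z\sum\nolimits_i g_{ji}\le1 .
\end{equation}

\section{Guaranteed Control Set Problem}\label{sec:trace}

For $\vect z>\vect 0$, define
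$$
\mat\Psi(\vect z)=(\mat L+\diag(\vect z))^{-1}\diag(\vect z).
$$
This is the influence matrix of a Friedkin--Johnsen model~\cite{fj} with stubbornness $z_i/(1+z_i)$. Its $j$th diagonal entry measures how much of $j$'s final opinion originates from $j$. For a scalar $z$, we write $\mat\Psi(z)=\mat\Psi(z\vect 1)$.

By Lemma~\ref{lem:linear}, we need a cheap set that the walk hits quickly from every node. Algorithm~\ref{alg} starts by letting each node $j$ absorb the walk at a rate proportional to $z_j$. It then visits the nodes one at a time, and either controls the node or removes its absorption. It makes the choice that minimizes
$$
\Phi(\Cs,\mathcal S,\mat G)=c(\Cs)+s\sum_{j\in\mathcal S}c_jz_jg_{jj}+\eta s^2\,\vect\psi^{\top}\mat G\vect z,
$$
where $\mathcal S$ is the set of undecided nodes, $s$ is the current scale of the rates, and $\psi_j=c_j\Psi(\vect z)_{jj}$. One pass can be seen as a deterministic version of the root process of~\cite{avena}. It may leave a set $\B$ of nodes from which hitting is slow. The pass is then repeated on $\B$ with doubled rates, in a manner reminiscent of recursive covering for asymmetric center problems~\cite{pv}. Both the costs and the hitting times of the passes are bounded by geometric series, which avoids a factor $\ln n$.

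\begin{algorithm}
\caption{Control set construction\label{alg}}
\KwData{$\mat W$, $\vect z>\vect 0$, $\vect c>\vect 0$, $\eta\in(0,1]$}
\KwResult{Control set $\Cs$}
$\Cs\gets\emptyset$; $\B\gets\V$; $s\gets1$\;
\While{$\B\ne\emptyset$}{
 $\mathcal S\gets\B$; $\mat G\gets(\mat L+s\diag(\vect z))_{\B}^{-1}$\;
 \For{$j\in\B$}{
  $\mathcal S\gets\mathcal S\setminus\{j\}$; $p\gets sz_jg_{jj}$\;
  $\mat H\gets(g_{ij}g_{jl}/g_{jj})_{i,l}$; $\mat G^+\gets\mat G-\mat H$\;
  \lIf{$p<1$}{$\mat G^-\gets\mat G+\frac{p}{1-p}\mat H$}
  \eIf{$p=1$ \textnormal{or} $\Phi(\Cs\cup\{j\},\mathcal S,\mat G^+)\le\Phi(\Cs,\mathcal S,\mat G^-)$}
  {$\Cs\gets\Cs\cup\{j\}$; $\mat G\gets\mat G^+$\;}
  {$\mat G\gets\mat G^-$\;}
 }
 $\B\gets\{i:(\mat G\vect z)_i>4/(\eta s)\}$; $s\gets2s$\;
}
\end{algorithm}

\begin{proposition}\label{prop:round}
Algorithm~\ref{alg} uses $O(n^4)$ arithmetic operations and returns a nonempty set $\Cs$ with
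$$
c(\Cs)\le(1+\eta)\sum_{j\in\V}c_j\Psi(\vect z)_{jj},\qquad \mat L_{\V\setminus\Cs}^{-1}\vect z<\frac8\eta\vect 1 .
$$
\end{proposition}

The proof is in Appendix~\ref{app:round}. We can now solve Problem~\ref{p:set} when opinions outweigh actions.

\begin{theorem}\label{th:trace}
Suppose that opinions outweigh actions. With $\vect z=8\vect\theta$ and $\eta=1$, Algorithm~\ref{alg} returns a set $\Cs$ such that
$$
c(\Cs)\le2\sum_{j\in\V}c_j\Psi(8\vect\theta)_{jj}\le16\sum_{j\in\V}c_j\Psi(\vect\theta)_{jj},
$$
and opinion control of $\Cs$ succeeds for every influence layer $\mat A$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:round} gives the first inequality and $\mat L_{\V\setminus\Cs}^{-1}\vect\theta<\vect 1$, so Lemma~\ref{lem:linear} applies. The second inequality follows from (G1).
\end{proof}

With unit costs, the bound is $16\tr\mat\Psi(\vect\theta)$. Thus a network can resist all small minorities only if, on average, a substantial part of an individual's opinion originates from that same individual.

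\section{Worst-Case Critical Mass}\label{sec:worst}

\subsection{Undirected graphs}

Our main result is the following.

\begin{theorem}\label{th:undirected}
i) Let $\mat W$ be the uniform weights of a connected undirected graph. Suppose that opinions outweigh actions, and let $\theta=\max_i\theta_i$. One can compute in polynomial time a set $\Cs$ with
$$
|\Cs|\le\max\Big\{1,\ \big(1+O(\theta^{1/15})\big)\Big(\frac{4\theta}{27}\Big)^{1/3}n\Big\}
$$
such that opinion control of $\Cs$ succeeds for every $\mat A$.

ii) For fixed $\beta\in(1/3,1]$ and $\lambda\to0$,
$$
\Gamma(\lambda,\beta)\sim\Gamma^Y(\lambda,\beta)\sim\frac13\left(\frac{4(1+\beta)}{3\beta-1}\,\lambda\right)^{1/3}.
$$
\end{theorem}

The upper bound rests on the next inequality, proved in Appendix~\ref{app:ground}. For an undirected graph, let $\En(\vect f)=\sum_{\{i,j\}}(f_i-f_j)^2$, where the sum is over the edges.

\begin{proposition}\label{prop:ground}
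There is an absolute constant $c_0>0$ with the following property. Given a connected graph on $n$ nodes and an integer $2\le k\le n$, one can compute in polynomial time a set $\Cs$ with $|\Cs|\le(1+6k^{-1/5})n/k$ such that
$$
\sum_{i\in\V}d_if_i^2\le\Big(\frac{4}{27}k^3+c_0k^{14/5}\Big)\En(\vect f)
$$
for every $\vect f$ that vanishes on $\Cs$. If $k=n$, then $|\Cs|=1$.
\end{proposition}

For the lower bound, we use a \emph{bouquet} with integer parameter $\ell\ge1$. It consists of a hub and $\lfloor(n-1)/(3\ell)\rfloor$ branches. Each branch is a clique on $2\ell+1$ nodes, one of which is joined to the hub by a path with $\ell$ edges. A branch thus has $3\ell$ nodes, not counting the hub. Any remaining nodes are attached to the hub as leaves. The following is proved in Appendix~\ref{app:bouquet}.

\begin{proposition}\label{prop:bouquet}
Consider a homogeneous population with $\lambda\le1/2$, and let $\mat A=\mat W$ be the uniform weights of a bouquet. If
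\begin{equation}\label{eq:bouquet}
\left[1+\frac{(1+2\ell\sqrt\lambda)(1+2\ell\lambda)}{4\lambda\ell^3}\right]^{-1}\ge\frac{1-\rho}{2}+\frac{\rho}{2\ell},
\end{equation}
then every set that succeeds under joint control meets every branch. In particular, $\Gamma(\lambda,\beta)\ge1/(3\ell)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:undirected}]
i) We may assume that $\theta$ is below a small absolute constant, since otherwise $\Cs=\V$ meets the bound. Let $k$ be the largest integer with $\theta(\frac4{27}k^3+c_0k^{14/5})<1$. Then $k=(1-O(\theta^{1/15}))(27/(4\theta))^{1/3}$. Apply Proposition~\ref{prop:ground} with parameter $\min\{k,n\}$. The resulting set has the stated size. If opinion control failed, we could multiply the inequalities of Lemma~\ref{lem:linear} by $d_iv_i$ and add them, obtaining $\En(\vect v)\le\theta\sum_id_iv_i^2$ with $\vect v\ne\vect 0$. This contradicts the choice of $k$.

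ii) The upper bound follows from i), \eqref{eq:thetalimit}, and $\Gamma\le\Gamma^Y$. For the lower bound, fix $\varepsilon>0$, let $\chi_0=(1+\beta)/(3\beta-1)$, and take $\ell=\lceil(1+\varepsilon)(4\lambda\chi_0)^{-1/3}\rceil$. As $\lambda\to0$, the left side of \eqref{eq:bouquet} tends to $1/(1+\chi_0(1+\varepsilon)^{-3})$. The right side tends to the smaller number $1/(1+\chi_0)$. Hence $\Gamma\ge1/(3\ell)$ for small $\lambda$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

Bouquets are therefore asymptotically the most resistant connected graphs in this regime. Two thirds of their population live in cliques, and one third forms the paths that insulate those cliques.

\begin{remark}
Let $0=\nu_1<\nu_2\le\dots\le\nu_n$ be the eigenvalues of $\mat L$, let $j\ge2$, and let $n/j\to\infty$. Proposition~\ref{prop:ground} with a suitable $k\sim n/j$ gives $|\Cs|<j$. By the Courant--Fischer theorem, $\nu_j\ge(1-o(1))\,27j^3/(4n^3)$. A bouquet with $j$ branches attains this bound: on each branch, use the test vector that is constant on the clique and decreases linearly to $0$ at the hub. For $j=2$, this is the value $54/n^3$ of~\cite{aksoy}. For larger $j$, it gives the sharp constant in the bound of order $j^3/n^3$ from~\cite{log}.
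\end{remark}

\subsection{Directed graphs}

One-way links allow much stronger resistance, but a vanishing minority still suffices. The proof is in Appendix~\ref{app:directed}.

\begin{theorem}\label{th:directed}
i) Let $\mat W$ be the uniform weights of a strongly connected digraph, and suppose that opinions outweigh actions. Let $2\le k\le n$ be an integer with $8k^{k+5}\max_i\theta_i\le1$. One can compute in polynomial time a set of at most $(1+1/k)^2n/k$ nodes whose opinion control succeeds for every $\mat A$.

ii) For fixed $\beta\in(1/3,1]$ and $\lambda\to0$,
$$
\Gamma_{\rm dir}(\lambda,\beta)\sim\Gamma^Y_{\rm dir}(\lambda,\beta)\sim\frac{\ln\ln(1/\lambda)}{\ln(1/\lambda)} .
$$
\end{theorem}

Some restriction on the weights is necessary in Theorems~\ref{th:undirected} and~\ref{th:directed}. If both layers are close enough to the identity, every uncontrolled individual $i$ gives the barrier $(\{i\},\frac34\vect 1_{\{i\}})$.

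\subsection{The phase transition at $\beta=1/3$}

As $\beta$ decreases to $1/3$, the constant in Theorem~\ref{th:undirected} diverges, and for $\beta\le1/3$ opinion control cannot succeed. The next result describes joint control on undirected graphs over the whole parameter range. Its proof is in Appendix~\ref{app:phase}.

\begin{theorem}\label{th:phase}
Uniformly over $\lambda\in(0,1)$ and $\beta\in(0,1]$,
$$
\Gamma(\lambda,\beta)\asymp(1-3\beta)_++\left(\frac{\lambda}{(3\beta-1)_++\lambda^{1/4}}\right)^{1/3}.
$$
In particular, $\Gamma(\lambda,1/3)\asymp\lambda^{1/4}$, and $\Gamma(\lambda,\beta)\to0$ as $\lambda\to0$ if and only if $\beta\ge1/3$.
\end{theorem}

\section{Case Study: Symmetric Networks}\label{sec:case}

We now show that the trace also gives the order of the critical mass on specific networks. For a homogeneous population, let $q=\lambda/(1-\lambda)$ and $r=(1-\beta)/(2\beta)$. Then $\mat\Psi(q)=\lambda(\mat I-(1-\lambda)\mat W)^{-1}$. We measure the resistance of the influence layer by
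$$
\omega=\frac1n\ \min_{|\mathcal S|=\lceil n/2\rceil}\ \sum_{i\in\mathcal S}\Big(a_{ii}+\sum_{j\notin\mathcal S}a_{ij}\Big).
$$

\begin{theorem}\label{th:symmetric}
Consider a homogeneous population with $\rho<1$ and symmetric $\mat A$ and $\mat W$. Let $\Cs$ be the set of Theorem~\ref{th:trace} for unit costs. Then
$$
r\omega\,n\min_j\Psi(q)_{jj}\le\opt\le|\Cs|\le16\chi\tr\mat\Psi(q).
$$
\end{theorem}

The proof is in Appendix~\ref{app:symmetric}.

\begin{corollary}\label{cor:approx}
In the setting of Theorem~\ref{th:symmetric}, with $\beta<1$, the ratio $|\Cs|/\opt$ is at most
\begin{itemize}
\item[i)] $32\chi/(ra)$, if $\mat W$ is vertex-transitive and $a_{ii}\ge a>0$ for all $i$;
\item[ii)] $144\chi/(r\nu_2^2)$, if $\mat A=\mat W$ and $\mat L$ has spectral gap $\nu_2$.
\end{itemize}
\end{corollary}
\begin{proof}
In case i), the diagonal of $\mat\Psi(q)$ is constant and $\omega\ge a/2$. In case ii), the spectral decomposition gives $\Psi(q)_{jj}=\frac1n+(1-\frac1n)\alpha_j$ with $\frac q{q+2}\le\alpha_j\le\frac q{q+\nu_2}$. So diagonal entries differ by a factor of at most $2/\nu_2$. Moreover, $\vect 1_{\mathcal S}^\top\mat L\vect 1_{\mathcal S}\ge\nu_2|\mathcal S|(n-|\mathcal S|)/n$ gives $\omega\ge2\nu_2/9$.
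\end{proof}

For fixed $\beta\in(1/3,1)$, with $a$ or $\nu_2$ bounded below, these ratios stay bounded as $\lambda\to0$, uniformly in $n$. On such expanders, the critical mass has order $1+\lambda n$. As a second example, let $\mat A=\mat W$ be the lazy random walk on a large torus of fixed dimension $D$. By Fourier diagonalization, $\tr\mat\Psi(q)/n$ converges to a quantity of order $\int_{[-\pi,\pi]^D}q/(q+|\vect u|^2)\,d\vect u$. The critical fraction thus has order $\sqrt\lambda$ for $D=1$, order $\lambda\ln(1/\lambda)$ for $D=2$, and order $\lambda$ for $D\ge3$.

\section{Conclusion}\label{sec:conclusion}

For $\beta>1/3$ and $\lambda\to0$, we showed that a vanishing minority can reverse a consensus on every connected unweighted graph and every strongly connected unweighted digraph. We found the exact asymptotic size of this minority in the worst case, together with networks that require it. The minority can be computed from the communication layer alone, and only its opinions need to be controlled.

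Several questions remain. First, Theorem~\ref{th:phase} does not give the leading constant for $\beta\le1/3$. Second, the error term in Theorem~\ref{th:undirected} decays slowly, so sharper estimates are needed for moderate $\lambda$. Third, our approximation guarantees cover only the networks of Section~\ref{sec:case}. Elsewhere, cascades of actions may allow sets much smaller than the trace, and it would be useful to quantify this gain.

\appendix

\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

\emph{One pass.} Each pass starts with $\B\cap\Cs=\emptyset$. We claim that, after each decision,
$$
\mat G=\big(\mat L+s\diag(\vect z)\diag(\vect 1_{\mathcal S})\big)^{-1}_{\B\setminus\Cs}.
$$
Suppose that this holds before node $j$ is processed. By (G2), $0<p\le1$. By (G3), $\mat G^+$ is the correct matrix if $j$ joins $\Cs$. If $p<1$, the Sherman--Morrison formula shows that removing the rate $sz_j$ leaves an invertible matrix, with inverse $\mat G^-$. This proves the claim. Since $\mat L$ is singular, $\Cs$ is nonempty after the first pass.

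Let $\Phi$ be the potential before $j$ is processed, and let $\Phi^\pm$ be its two possible values afterwards. Node $j$ contributes $c_jp$ to the sum over $\mathcal S$ in $\Phi$. If $p<1$, then $\mat G=p\mat G^++(1-p)\mat G^-$, so $\Phi=p\Phi^++(1-p)\Phi^-$. If $p=1$, then $\mat G^+\le\mat G$ gives $\Phi^+\le\Phi$. So the potential does not increase during a pass.

\emph{Cost.} Number the passes $m=0,1,\dots$, so that $s=2^m$. Let $\B_m$ and $\Cs_m$ be the sets at the start of pass $m$. At that moment, $c_jz_jg_{jj}\le\psi_j$ by (G1), and $\mat G\vect z\le\vect 1_{\B_m}/s$ by (G2). Hence
$$
\Phi\le c(\Cs_m)+(1+\eta)s\,\psi(\B_m).
$$
At the end of the pass, $\mathcal S=\emptyset$, and the definition of $\B_{m+1}$ gives $\Phi\ge c(\Cs_{m+1})+4s\,\psi(\B_{m+1})$. Since $4\ge2(1+\eta)$, the quantity
$$
c(\Cs_m)+(1+\eta)2^m\psi(\B_m)
$$
is nonincreasing in $m$. Its initial value is $(1+\eta)\psi(\V)$, which proves the cost bound.

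The same inequality gives $\psi(\B_{m+1})\le\psi(\B_m)/2$. As $\B_{m+1}\subseteq\B_m$ and $\vect\psi>\vect 0$, there are at most $n$ passes. Each takes $O(n^3)$ operations.

\emph{Hitting bound.} Let $\Cs$ be the output and $h_m=\|\mat L^{-1}_{\B_m\setminus\Cs}\vect z\|_\infty$. Start the walk in $\B_m\setminus\Cs$, and run it until it is outside $\B_{m+1}\setminus\Cs$. The expected sum of $\vect z$ up to then is at most $h_{m+1}$. If the walk is still in $\B_m\setminus\Cs$, it is at a node $i\notin\B_{m+1}$. By (G1), the remaining expected sum is at most
$$
\big(\mat L^{-1}_{\B_m\setminus\Cs_{m+1}}\vect z\big)_i\le\frac{4}{\eta2^m}.
$$
The strong Markov property gives $h_m\le h_{m+1}+4/(\eta2^m)$. Summing over the finitely many passes yields $h_0<8/\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:ground}}\label{app:ground}

We use two elementary facts.

(F1) \emph{For an integer $K\geq1$, a forest on $n$ nodes has a set of at most $n/K$ nodes whose removal leaves components with fewer than $K$ nodes.} Indeed, root the forest, select a deepest node whose subtree has at least $K$ nodes, discard that subtree, and repeat.

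(F2) \emph{Let $1\le d\le K$ be integers and $R=3\lceil K/d\rceil\le6K/d$. In a connected graph with minimum degree at least $d$, a ball of radius $R$ either is the whole graph or has at least $K$ nodes.} Indeed, if it is not the whole graph, a geodesic of length $R$ starts at its center. The closed neighborhoods of the nodes in positions $0,3,\dots,R-3$ are disjoint and lie in the ball.

We first prove a bound with a crude constant that improves with the minimum degree.

\begin{lemma}\label{lem:hit}
Let $1\le d\le K\le n$ be integers, and consider a connected graph on $n$ nodes with minimum degree at least $d$ and uniform weights. One can compute in polynomial time a nonempty set $\Cs$ with $|\Cs|\le6n/K$ and $\mat L_{\V\setminus\Cs}^{-1}\vect 1\le(208K^3/d)\vect 1$. Consequently, $\sum_id_if_i^2\le(208K^3/d)\,\En(\vect f)$ whenever $\vect f$ vanishes on $\Cs$.
\end{lemma}
\begin{proof}
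Take a maximal set of nodes with pairwise distances greater than $2R$. By (F2), it has at most $n/K$ nodes. A breadth-first forest rooted at this set has depth at most $2R$. Let $\mathcal D$ consist of the roots and the nodes given by (F1) for this forest, so that $|\mathcal D|\le2n/K$. Partition $\V$ into cells, namely the components of the forest minus $\mathcal D$ and the single nodes of $\mathcal D$. Each cell has at most $K$ nodes.

Fix $i\notin\mathcal D$. Its neighbors meet at least $d_i/K$ cells. For each such cell, step from $i$ to one neighbor in it, and follow the forest towards the root until $\mathcal D$ is reached. These walks have length at most $2R+1\le13K/d$. Together, they use each edge at most once as a first step and at most once as a forest step. If $\vect f$ vanishes on $\mathcal D$, the Cauchy--Schwarz inequality along each walk gives
$$
\frac{d_i}{K}f_i^2\le\frac{26K}{d}\,\En(\vect f).
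$$
The entry $(\mat L^{-1}_{\V\setminus\mathcal D})_{ii}$ is the maximum of $d_if_i^2/\En(\vect f)$ over such nonzero $\vect f$. It is therefore at most $26K^2/d$.

Set $z=d/(26K^3)$. By \eqref{eq:drop} and (G1),
$$
\tr\mat\Psi(z)\le|\mathcal D|+z\tr\mat L^{-1}_{\V\setminus\mathcal D}\le3n/K .
$$
Proposition~\ref{prop:round} with unit costs and $\eta=1$ now gives $\Cs$. Finally, the maximum of $\sum_id_if_i^2/\En(\vect f)$ over nonzero $\vect f$ vanishing on $\Cs$ is the spectral radius of $\mat L^{-1}_{\V\setminus\Cs}$. This is at most its largest row sum.
\end{proof}

We now prove the proposition. Let $d=\lceil k^{4/5}\rceil$ and $K=\lceil k^{6/5}\rceil$. Both $dk^2$ and $K^3/d$ are $O(k^{14/5})$.

\emph{Construction.} Repeatedly delete a node whose current degree is less than $d$. Call the connected components of the remaining graph \emph{cores}. Each core has minimum degree at least $d$. Choose a spanning tree $\mathcal T$ of the original graph that contains a spanning tree of every core.

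By (F1), there is a set $\Cs_1$ of at most $n/k$ nodes such that each component of $\mathcal T-\Cs_1$ has fewer than $k$ nodes. Call these components \emph{pieces}. The set $\Cs_1$ is nonempty because $k\le n$. Next, apply Lemma~\ref{lem:hit} to each core with at least $K$ nodes, viewed as a graph on its own. Let $\Cs$ be the union of $\Cs_1$ and the resulting sets. Then $|\Cs|\le n/k+6n/K$, as required. If $k=n$, then $K>n$, so $|\Cs|=1$.

For each piece $\mathcal P$, let $\mathcal G_{\mathcal P}$ be the subgraph induced by $\mathcal P$, together with one edge from $\mathcal P$ to a node $o_{\mathcal P}\in\Cs_1$. These graphs are connected and edge-disjoint, and each has at most $k$ nodes. Let $\ell_{\mathcal P}<k$ be the largest distance from $o_{\mathcal P}$ in $\mathcal G_{\mathcal P}$.

Fix $\vect f$ vanishing on $\Cs$, and let $\En_{\mathcal P}$ be the contribution of $\mathcal G_{\mathcal P}$ to $\En(\vect f)$. The Cauchy--Schwarz inequality gives
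\begin{equation}\label{eq:piece}
f_i^2\le\ell_{\mathcal P}\En_{\mathcal P}\ \ (i\in\mathcal P),\qquad\sum\nolimits_{i\in\V}f_i^2\le k^2\En(\vect f).
\end{equation}
We write $\sum_id_if_i^2=\sum_{\{i,j\}}(f_i^2+f_j^2)$ and split the edges into four classes.

\emph{1) Edges in no core.} Assign each such edge to the endpoint $i$ that was deleted first. Each node receives fewer than $d$ edges, and $f_i^2+f_j^2\le3f_i^2+2(f_i-f_j)^2$. By \eqref{eq:piece}, this class contributes at most $(3dk^2+2)\En(\vect f)$.

\emph{2) Edges in cores with at least $K$ nodes.} By Lemma~\ref{lem:hit}, they contribute at most $(208K^3/d)\En(\vect f)$.

\emph{3) Edges in smaller cores that meet $\Cs_1$.} By (F2), such a core has diameter at most $6K/d$. On it, $f_i^2$ is therefore at most $6K/d$ times the core's contribution to $\En(\vect f)$. The core has fewer than $K^2/2$ edges. So this class contributes at most $(6K^3/d)\En(\vect f)$.

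\emph{4) Edges in smaller cores that avoid $\Cs_1$.} By the choice of $\mathcal T$, each such core lies inside a single piece. It thus suffices to bound the contribution of all edges of the graphs $\mathcal G_{\mathcal P}$. As in~\cite{aksoy}, we trade distance against the number of edges.

Write $\ell=\ell_{\mathcal P}$ and take a geodesic of length $\ell$ in $\mathcal G_{\mathcal P}$. It is an induced path, and every other node has at most three neighbors on it. Hence $\mathcal G_{\mathcal P}$ has at most $(k-\ell)^2/2+3k$ edges. By \eqref{eq:piece}, they contribute at most
$$
\big(\ell(k-\ell)^2+6k^2\big)\En_{\mathcal P}\le\Big(\frac4{27}k^3+6k^2\Big)\En_{\mathcal P}.
$$
Summing over the pieces and adding the four classes proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:bouquet}}\label{app:bouquet}

Suppose that some branch contains no controlled node. We build a barrier in which $\Us$ is the clique of that branch. Let $m=2\ell$, and let $\sigma$ be the left side of \eqref{eq:bouquet}. Define $\kappa>0$ by $\cosh\kappa=1/(1-\lambda)$. Since $\cosh\kappa\ge1+\kappa^2/2$ and $\lambda\le1/2$, we have $\kappa\le2\sqrt\lambda$.

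Set $\vect v$ to zero outside the branch, including at the hub. At the node of the path at distance $j\le\ell$ from the hub, set it to $\sigma\sinh(\kappa j)/\sinh(\kappa\ell)$. Let $\Delta$ be the increment across the last edge of the path. Using $\coth t\le1+1/t$, we get
$$
0<\Delta\le\sigma\kappa\coth(\kappa\ell)\le\sigma(1+2\ell\sqrt\lambda)/\ell .
$$
At the other $m$ nodes of the clique, set $\vect v$ to $\sigma+\Delta/m$. The definition of $\sigma$ gives
\begin{equation}\label{eq:room}
\sigma+\frac{\Delta}{m}+\frac{\Delta}{\lambda m^2}\le1 ,
\end{equation}
so $\vect v\in[0,1]^n$.

We check \eqref{eq:b1}. It is trivial where $v_i=0$, and it holds with equality at the interior nodes of the path. At the node where the path enters the clique, $(\mat W\vect v)_i=v_i=\sigma\le1$, which suffices. At the other clique nodes, $(\mat W\vect v)_i=v_i-\Delta/m^2$, so it follows from \eqref{eq:room}.

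Every $i\in\Us$ has $(\mat W\vect v)_i\ge\sigma$ and $\sum_{j\notin\Us}a_{ij}\le1/m$. Thus \eqref{eq:bouquet} implies \eqref{eq:b2}, and the control fails by Lemma~\ref{lem:barrier}. \qed

\subsection{Proof of Theorem~\ref{th:directed}}\label{app:directed}

i) Let $X_t$ be the random walk, and let $\tau$ be the first time at which it has visited $k$ distinct nodes. Consider a set $\mathcal S$ with $|\mathcal S|<k$, and a shortest path from a node of $\mathcal S$ to the complement. Each node of this path before the last one in $\mathcal S$ has all its out-neighbors in $\mathcal S$, so it has out-degree less than $k$. From the last one, the walk leaves $\mathcal S$ with probability at least $1/k$. Hence the walk leaves $\mathcal S$ within $k$ steps with probability at least $k^{-k}$, and its expected exit time is at most $k^{k+1}$. Applying this to the successive sets of visited nodes gives $\mathbb E_i[\tau]\le k^{k+2}$.

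Let $z=k^{-k-4}$, and let $\zeta$ be an independent time with $\mathbb P[\zeta=t]=z(1+z)^{-t-1}$ for $t\ge0$. The entry $z\big((\mat L+z\mat I)_{\F}^{-1}\big)_{ii}$ is the probability that the walk from $i$ stays in $\F$ through time $\zeta$ and has $X_\zeta=i$. So \eqref{eq:drop} says that, for every $j$,
$$
\sum\nolimits_i\mathbb P_i\big[X_\zeta=i,\ j\in\{X_0,\dots,X_\zeta\}\big]\le1 .
$$
Summing over $j$ gives $k\sum_i\mathbb P_i[X_\zeta=i,\ \tau\le\zeta]\le n$. Also, $\mathbb P_i[\zeta<\tau]\le z\,\mathbb E_i[\tau]\le k^{-2}$. Therefore
$$
\tr\mat\Psi(z)\le n/k+n/k^2 .
$$
Proposition~\ref{prop:round} with unit costs and $\eta=1/k$ gives a set of the stated size with $\mat L_{\V\setminus\Cs}^{-1}\vect 1<8k^{k+5}\vect 1$. It succeeds by Lemma~\ref{lem:linear}.

ii) Let $\Lambda=\ln(1/\lambda)$. By \eqref{eq:thetalimit}, the largest $k$ with $8k^{k+5}\theta\le1$ satisfies $k\sim\Lambda/\ln\Lambda$. So i) gives the upper bound.

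For the lower bound, let $m=\lceil\Lambda/\ln^2\Lambda\rceil$ and $\ell=\lceil\ln(4/\lambda)/\ln m\rceil$. Then $m+\ell\sim\Lambda/\ln\Lambda$, and $m\ge10$ for small $\lambda$. A branch has $m$ nodes at level $0$ and one node at each level $1,\dots,\ell$. A common hub serves as level $\ell+1$ of all branches. Every node of a branch points to the node at the next level, and to $m-1$ nodes, other than itself, at level $0$ of that branch. The hub points to all other nodes. We take $\lfloor(n-1)/(m+\ell)\rfloor$ branches, and let any remaining nodes point to the hub. This digraph is strongly connected.

Suppose that a branch $\Us$ contains no controlled node. Set $v_i=\frac34(1-m^{j-\ell-1})$ at level $j$ of this branch, and $v_i=0$ elsewhere. For $i\in\Us$, direct computation gives
$$
v_i-(\mat W\vect v)_i=\frac34\Big(1-\frac1m\Big)m^{-\ell-1}\le\frac\lambda4\le\lambda(1-v_i),
$$
which implies \eqref{eq:b1}. Moreover, $(\mat W\vect v)_i\ge\frac34(1-\frac2m)\ge\frac12+\frac1m$. Since $\rho<1$ and $\sum_{j\notin\Us}a_{ij}\le1/m$, this implies \eqref{eq:b2}. So every successful set meets every branch, and $\Gamma_{\rm dir}\ge1/(m+\ell)$. \qed

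\subsection{Proof of Theorem~\ref{th:phase}}\label{app:phase}

Let $b=3\beta-1$, $u=b_++\lambda^{1/4}$, and $g=(\lambda/u)^{1/3}$. Then $(\lambda/3)^{1/3}\le g\le\lambda^{1/4}$. We must show that $\Gamma\asymp b_-+g$.

\emph{Reduction to small $\lambda$.} On the complete graph, let $\gamma=|\Cs|/(n-1)$ and $\Us=\V\setminus\Cs$. If $b<0$ and $\gamma\le b_-/2$, then $(\Us,\vect 0)$ is a barrier, because $\delta_i\le b+2\gamma\le0$ on $\Us$. If $\gamma\le\lambda/4$, then $(\Us,\frac45\vect 1_{\Us})$ is a barrier: \eqref{eq:b1} holds, and neither term of \eqref{eq:delta} is positive on $\Us$. Hence
\begin{equation}\label{eq:easy}
\max\{b_-/2,\ \lambda/4\}\le\Gamma\le1 .
\end{equation}
This proves the theorem if $\beta<1/4$ or if $\lambda$ exceeds a positive absolute constant. We assume from now on that $\beta\ge1/4$ and that $\lambda$ is below a sufficiently small absolute constant.

\emph{Lower bound.} Take $\ell=\lceil2/g\rceil\le3/g$. Since $\ell=O(\lambda^{-1/3})$, we have $(1+2\ell\sqrt\lambda)(1+2\ell\lambda)\le2$. Also, $4\lambda\ell^3\ge32u$. So the left side of \eqref{eq:bouquet} is at least
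$$
\frac{16u}{1+16u}\ge\min\{2/3,\,2u\}.
$$
As $2\beta(1-\lambda)\ge1/4$, we have $\rho\le3$ and $1-\rho\le\min\{1,4b_+\}$. So the right side of \eqref{eq:bouquet} is at most
$$\min\{1/2,2b_+\}+\lambda^{1/4}\le\min\{2/3,2u\}.$$
Proposition~\ref{prop:bouquet} gives $\Gamma\ge g/9$. Together with \eqref{eq:easy}, this proves the lower bound.

\emph{Upper bound.} We use the following theorem of Garbe, Mycroft, and McDowell~\cite{garbe}. Let $p\in(0,1]$, and let a node become infected once at least a fraction $p$ of its neighbors are infected. Then every connected graph on $n$ nodes has a set of at most $\max\{1,2pn\}$ nodes that eventually infects all nodes.

Take such a set $\Cs_1$ for $p=b_-+g$. Take $\Cs_2$ from Lemma~\ref{lem:hit} with $d=1$ and $K=\lfloor1/(15g)\rfloor$, for $n\ge K$. Then $\Cs=\Cs_1\cup\Cs_2$ has size at most $1+O((b_-+g)n)$, and $\mat L_{\V\setminus\Cs}^{-1}\vect 1\le\vect 1/(16g^3)$.

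Suppose that $(\Us,\vect v)$ is a barrier for joint control of $\Cs$. By \eqref{eq:b1}, $(\mat L\vect v)_i\le\lambda$ outside $\Cs$. Hence $\|\vect v\|_\infty\le\lambda/(16g^3)=u/16$. Since $\Us$ avoids $\Cs_1$, a first node $i\in\Us$ to be infected from $\Cs_1$ has $\sum_{j\notin\Us}a_{ij}\ge p$. At the state $(\vect 1-2\vect 1_{\Us},\vect 1-2\vect v)$, we therefore have
\begin{align*}
\delta_i&\ge2\beta(1-\lambda)(1-u/8)+(1-\beta)(2p-1)\\
&\ge b+2(1-\beta)p-2\lambda-u/4 .
\end{align*}
We claim that $b+2(1-\beta)p\ge u/2$. If $b>\lambda^{1/4}$, this follows from $b\ge u/2$. Otherwise, $\beta\le1/2$ and $g\ge\lambda^{1/4}/2$, so the left side is at least $b+p=b_++g\ge u/2$. It follows that $\delta_i\ge u/4-2\lambda>0$, contradicting \eqref{eq:b2}. So joint control of $\Cs$ succeeds. \qed

\subsection{Proof of Theorem~\ref{th:symmetric}}\label{app:symmetric}

The eigenvalues $\nu_j$ of $\mat L$ are nonnegative, and $\tr\mat\Psi(z)=\sum_jz/(z+\nu_j)$. Since $\theta\le\chi q$ and $\chi\ge1$, Theorem~\ref{th:trace} gives $\opt\le|\Cs|\le2\tr\mat\Psi(8\theta)\le16\chi\tr\mat\Psi(q)$.

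For the first inequality, assume that $\beta<1$, since otherwise $r=0$. Let $\Cs^*$ succeed under joint control. Put $\F=\V\setminus\Cs^*$ and
$$
\mat P=\lambda(\mat I-(1-\lambda)\mat W)_{\F}^{-1},\qquad\vect h=\vect 1-\mat P\vect 1 .
$$
The matrix $\mat P$ is symmetric and nonnegative, with $p_{ii}\ge\lambda$ on $\F$. For every nonempty $\Us\subseteq\F$, the vector $\vect v=\mat P\vect 1_{\Us}\in[0,1]^n$ satisfies \eqref{eq:b1} with equality. By Lemma~\ref{lem:barrier}, some node of $\Us$ violates \eqref{eq:b2}. Removing such nodes one at a time, we can label $\V$ so that $\Cs^*$ comes first, and each $i\in\F$ violates \eqref{eq:b2} for $\Us=\{i,\dots,n\}$.

Multiply this violated inequality by $2(1-\lambda)$. Using $(1-\lambda)(\mat W\vect v)_i=v_i-\lambda$ and $(1-\lambda)\rho=r$, we get
$$
2\sum_{j\ge i}p_{ij}-\lambda<1-r+2r\sum_{j<i}a_{ij}.
$$
Since $1=h_i+\sum_jp_{ij}$ and $p_{ii}\ge\lambda$, it follows that
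$$
\sum_{j>i}p_{ij}-\sum_{j<i}p_{ij}+r\Big(\sum_{j\ge i}a_{ij}-\sum_{j<i}a_{ij}\Big)\le h_i .
$$
This also holds for $i\in\Cs^*$, where $h_i=1>r$. Sum over $i\le\lceil n/2\rceil$. By symmetry, the off-diagonal terms with both indices in this range cancel, and we obtain $r\omega n\le\sum_ih_i$.

Finally, $h_i$ is the probability that the walk from $i$ visits $\Cs^*$ by an independent time $\zeta$ with $\mathbb P[\zeta=t]=\lambda(1-\lambda)^t$. As $\zeta$ is memoryless, the probability of visiting a given node $j$ by then is $\Psi(q)_{ij}/\Psi(q)_{jj}$. The columns of $\mat\Psi(q)$ sum to one, so a union bound gives
$$
r\omega n\le\sum_{j\in\Cs^*}\frac1{\Psi(q)_{jj}}\le\frac{|\Cs^*|}{\min_j\Psi(q)_{jj}},
$$
which is the claim. \qed

\end{document}
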